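# Optimally Competitive Online Pricing with Unknown Time Discounting Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of aging goods must set prices while buyers' valuations decay at an unknown pace. For this problem, Mao *et al.* [2018] proved a competitive ratio of at most $0.172/\eta$, where $\eta$ bounds the disagreement between buyers' discounting functions, assuming that the original valuations are concentrated. We design a mechanism, Hedged-Urn, that earns a $1/(1+\ln\eta)$ fraction of the *ex ante* optimal revenue over $T$ slots, up to an additive loss of $\tilde O(T^{2/3})$. The guarantee holds for every bounded valuation distribution and all non-increasing discounting functions, and the mechanism does not know $\eta$. The ratio is optimal for every $\eta$ up to the range of the valuations. At $\eta=1$, the additive loss is optimal up to logarithmic factors and matches the rate for pricing without discounting, whereas general non-stationary bandit methods give $\tilde O(T^{3/4})$.

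## 1 Introduction

Many goods sold through posted prices lose their appeal with age. Data become stale, ad space attracts fewer clicks, and software is overtaken by newer releases. The seller rarely knows how much buyers value the fresh product or how fast that value falls, and must infer both from accepted and rejected offers.

In this paper, we study the model of this problem introduced by Mao *et al.* [2018]. Each of $T$ buyers draws an original valuation in $[1,\bar v]$ from an unknown distribution and discounts it by her own unknown function of time. These functions agree up to a factor $\eta$. With candidate prices $(1+\beta)^k$, the Biased-UCB mechanism of Mao *et al.* has competitive ratio
$$\frac1\eta(1-\beta r)\Big(1-\frac1{1+\beta r}\Big)\le\frac{3-2\sqrt2}{\eta}<\frac{0.172}{\eta},$$
where $r$ is an integer with $0\le\beta r\le\sqrt2-1$. This guarantee assumes identical original valuations and an optimal price that changes infrequently. For random valuations it is weaker and needs a bound on their dispersion.

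General bandit tools do better over long horizons. A price grid of precision $\epsilon$ has about $1/\epsilon$ prices, and a decreasing price path switches about $1/\epsilon$ times. Against such paths, Exp3.S [Auer *et al.*, 2002] loses $\tilde O(\epsilon T+\sqrt T/\epsilon)$, which is $\tilde O(T^{3/4})$ at best. To our knowledge, no earlier result gives a smaller exponent for arbitrary distributions, even when $\eta=1$. Without discounting, the optimal exponent is $2/3$ [Kleinberg and Leighton, 2003].

Closing this gap poses three challenges. The first is that the seller cannot afford to search all prices again whenever valuations fall. The second is that observations from different times are not comparable, since a price may perform badly only because it was tried late. The third is heterogeneity. When $\eta>1$, the optimal price may jump up or down in every slot, and the best hedge against these jumps depends on the unknown $\eta$.

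For the first challenge, we search over *sale probabilities*, since discounting rescales the optimal price but preserves its sale probability. For the second, we test each candidate against a slowly moving revenue target, and spend its surplus over the target on further tests of the same candidate. For the third, we let a bandit algorithm learn a markup on the target. The best markup can be taken constant in time, so this step has no switching cost.

Our contributions are as follows.

- First, we design Hedged-Urn, which knows only $T$ and $\bar v$. For $T\ge3$ and every instance, its expected revenue satisfies (Theorem 3.5)
$$\mathrm{REV}\ \ge\ \frac{\mathrm{OPT}}{1+\ln\eta}-85\,\bar v\,(1+\ln\bar v)^2\,T^{2/3}\ln^2T. \tag{1}$$
Here $\mathrm{OPT}\ge T$ is the *ex ante* optimal revenue with unrestricted prices, so the competitive ratio is at least $1/(1+\ln\eta)-o(1)$.
- Second, we show that restricting the mechanism to the candidate prices of Biased-UCB costs a factor of at most $1+\beta$. The limiting ratio is then still more than four times the earlier guarantee (Corollary 3.6).
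- Finally, we show that the ratio in (1) cannot be improved for any $\eta\le\bar v$. At $\eta=1$ the exponent $2/3$ cannot be improved either, even if the valuation distribution is known (Section 4).

## 2 Preliminaries

In this section, we describe the model, the benchmark, and the one bandit result that we use.

The seller has unlimited supply and faces slots $\mathbb T=\{1,\dots,T\}$, where $T\ge3$. Buyer $b_t$ arrives at slot $t$. The *original valuations* $v_t$ are drawn independently from a distribution $F$ on $[1,\bar v]$. Each buyer $b_i$ has a non-increasing *discounting function* $d_i:\mathbb T\to(0,1]$. These functions are fixed in advance and satisfy $d_i(t)\le\eta\,d_j(t)$ for all $i,j,t$. The *discounted valuation* at slot $t$ is
$$V_t=\max\{v_t\,d_t(t),\,1\}.$$
The seller offers a price $p>0$, observes whether $V_t\ge p$, and earns $p$ if so. The seller may randomize, and knows $T$ and $\bar v$ but not $F$, the $d_i$, or $\eta$. We write $\mathrm{REV}$ for the expected total revenue.

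Replacing each $d_i$ by $\max\{d_i,1/\bar v\}$ changes no discounted valuation and preserves the assumptions. Hence we may assume that $d_i\ge1/\bar v$ and $\eta\le\bar v$.

Let $x^*\in[1,\bar v]$ maximize the upper semicontinuous function $x\Pr[v_t\ge x]$, and define
$$q^*=\Pr[v_t\ge x^*],\qquad \pi_t=x^*d_t(t),\qquad \theta_t=x^*\min_i d_i(t).$$
The sequence $\theta_t$ is non-increasing, and
$$\theta_1/\theta_T\le\bar v,\qquad \theta_t\le\pi_t\le\min\{\eta\theta_t,\bar v\},\qquad \Pr[V_t\ge p]\ge q^*\ \text{ for all }p\le\pi_t. \tag{2}$$
The *ex ante optimal revenue* is that of a seller who knows $F$ and every $d_i$:
$$\mathrm{OPT}=\sum_{t}\max_p\,p\Pr[V_t\ge p]=\sum_t\max\{1,\,q^*\pi_t\}.$$

**Fact 2.1** [Auer *et al.*, 2002, Corollary 3.2]. *For any fixed table of rewards in $[0,1]$ with $K$ arms and $T$ rounds, Exp3, tuned with $K$ and $T$, earns in expectation at least the total reward of the best arm minus $2.63\sqrt{TK\ln K}$.*

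Throughout, $x^+=\max\{x,0\}$ and
$$\Lambda=1+\ln\bar v,\qquad n=\lceil T^{2/3}\rceil,\qquad \Gamma=11\Lambda T/\sqrt n .$$
Note that $n\le\min\{T,2T^{2/3}\}$ and $T/\sqrt n\le T^{2/3}$.

## 3 Online Pricing Mechanism Design

In this section, we first give a mechanism for buyers who share one discounting function. We then use it as a subroutine in the general case, and analyze both together.

### 3.1 A Simple Case: Identical Discounting Functions

*UrnPricing* (Algorithm 1) maintains a *target* $h$ for the revenue per slot. The target rises slowly with time and drops whenever a *cut* occurs. To test a sale probability $u$, the mechanism proposes the price $h/u$, which meets the target exactly when it sells with probability $u$. We call such a test a *trial* (Algorithm 2).

The next action is drawn from an urn of weighted tickets, and drawn tickets are always returned. A trial that beats its target adds a ticket for repeating the same $u$, with weight proportional to its score.

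The response to the proposal at slot $t$ is denoted by $y_t\in\{0,1\}$. In the simple case, we set $\alpha=1$, offer every proposal to the buyer, and let $y_t$ indicate a sale.

**Algorithm 1: UrnPricing($\alpha$)**

```
t ← 1;  m ← 0;
urn ← { CUT with weight 1, NEW with weight 1 };
while t ≤ T do
    h ← v̄ · exp((t − n·m)/T);
    if h < α then
        Propose price 1 at slot t;  t ← t + 1;
    else
        Draw a ticket with probability proportional to its weight;
        if the ticket is CUT then
            m ← m + 1;
        else
            if the ticket is NEW then draw u uniformly from (0,1];
            else u ← the label of the ticket;
            if h/u ≤ v̄ then
                G ← Trial(h/u, u);
                if G > 0 then add a ticket with label u and weight G/Γ;
```

**Algorithm 2: Trial($p,u$)**

```
G ← 0;
repeat
    Propose price p at slot t and receive y_t;
    G ← G + y_t − u;  t ← t + 1;
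until G < −√n, or this trial has used n slots, or t > T;
return the score G;
```

Draws take no time, so several may precede one slot. Let $P_t$ be the proposal at slot $t$, and let $m_t$ be the number of cuts made before it. The target and the *level* at slot $t$ are
$$h_t=\bar v\,e^{(t-nm_t)/T},\qquad \ell_t=\max\{h_t,\alpha\}.$$

### 3.2 General Case: Heterogeneous Discounting Functions

When $\eta>1$, UrnPricing still competes with the lower envelope $q^*\theta_t$. To collect additional revenue from buyers who discount less, *Hedged-Urn* (Algorithm 3) also tries markups on the level. Set
$$\alpha=1/\Lambda,\qquad \gamma=T^{-1/3},\qquad H=\lfloor(\ln\bar v)/\gamma\rfloor+1 .$$
A random $\alpha$ fraction of the slots is reserved for UrnPricing, which treats every other slot as a rejection. Its level is therefore rescaled to $L_t=\ell_t/\alpha\ge1$. In the unreserved slots, Exp3 chooses among the prices
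$$\hat p_{t,0}=P_t,\qquad \hat p_{t,k}=e^{(k-1)\gamma}L_t\quad(1\le k\le H).$$

**Algorithm 3: Hedged-Urn**

```
Start UrnPricing(α), and start Exp3 with arms 0,…,H;
for t ← 1 to T do
    Obtain P_t and ℓ_t from UrnPricing, and an arm k from Exp3;
    Draw ξ_t ∈ {0,1} independently, with Pr[ξ_t = 1] = α;
    if ξ_t = 1 then
        Offer P_t;
        Give UrnPricing y_t = 1 if it is accepted, and y_t = 0 otherwise;
        Give Exp3 the reward 0;
    else
        Offer p̂_{t,k};
        Give UrnPricing y_t = 0;
        Give Exp3 the revenue of this slot divided by v̄;
```

### 3.3 Theoretical Analysis of Hedged-Urn

We analyze UrnPricing for any $\alpha\in[1/\Lambda,1]$, with responses $y_t=\xi_t\mathbf 1\{V_t\ge P_t\}$ and independent Bernoulli($\alpha$) variables $\xi_t$. This covers both cases. Put $q=\alpha q^*$. Given the past, $y_t$ has mean $\alpha$ if $P_t=1$, and by (2) it has mean at least $q$ if $P_t\le\theta_t$.

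We establish three properties. *Self-financing* says that the proposals earn the levels on average. *Rare undercutting* says that few cuts occur when the target is already too low. *Quick recovery* says that the target therefore spends little time too low. We start with some elementary facts about the urn.

**Lemma 3.1.** *Let $M=2\Lambda T/n$.*

1. *The target never exceeds $e\bar v$, nor $e$ times any earlier target.*
2. *There are at most $M$ cuts, and the added tickets have total weight at most $T/\Gamma$.*
3. *Given the history up to the moment when a ticket of weight $w$ enters the urn, the expected number of times it is drawn is at most $wM$.*

*Proof.* Part 1 holds because $t\le T$ and $m$ never decreases.

A cut that follows $m$ earlier cuts requires $h\ge\alpha$. Hence $nm\le T(\Lambda+\ln\Lambda)\le T(2\Lambda-1)$, and $m+1\le M$. The score of a trial is at most its length, which completes part 2. In particular, every draw is a cut with probability at least $1/(2+T/\Gamma)$, so the number of draws has finite expectation.

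If the total weight at a draw is $Z$, the given ticket is drawn with probability $w/Z$ and CUT with probability $1/Z$. Summing over the later draws, the expected number of draws of the ticket is $w$ times the expected number of later cuts. This proves part 3. □

#### Self-Financing

A failed trial loses revenue relative to the target. We show that the surplus of a successful trial pays, in expectation, for all the trials started by its ticket.

**Theorem 3.2.** $\ \mathbb E\sum_t(\ell_t-P_ty_t)\le10\,\bar v\Lambda T^{2/3}$.

*Proof.* In a slot outside all trials, $P_t=1$ and $\ell_t=\alpha$, so the slot contributes zero in expectation.

Suppose trial $i$ starts at slot $s$, tests $u_i$ at price $p_i=h_s/u_i$, and has score $G_i$. No cut occurs during the trial, so each of its slots $t$ satisfies
$$\ell_t-p_iu_i=h_t-h_s\le h_t\,n/T\le e\bar v\,n/T.$$
Summing over all trials gives
$$\mathbb E\sum_t(\ell_t-P_ty_t)\le e\bar vn-\mathbb E\sum_ip_iG_i. \tag{3}$$

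The stopping rule ensures that $G_i\ge-\sqrt n-1\ge-2\sqrt n$, and hence $G_i\ge G_i^+-2\sqrt n$. We bound $\mathbb E\sum_ip_i$ by grouping trials according to the ticket that started them, and applying Lemma 3.1. NEW starts at most $M$ trials in expectation, each with price at most $\bar v$. Given the history at its creation, the ticket added by trial $i$ starts at most $MG_i^+/\Gamma$ trials in expectation. Each of these tests $u_i$, so its price is at most $ep_i$. Therefore
$$\mathbb E\sum_ip_i\le\bar vM+\frac{eM}{\Gamma}\,\mathbb E\sum_ip_iG_i^+ .$$
Since $2e\sqrt nM=4e\Lambda T/\sqrt n\le\Gamma$, we obtain
$$\mathbb E\sum_ip_iG_i\ \ge\ \Big(1-\frac{2e\sqrt nM}{\Gamma}\Big)\mathbb E\sum_ip_iG_i^+-2\sqrt n\,\bar vM\ \ge\ -4\bar v\Lambda T^{2/3}.$$
Thus (3) is at most $(2e+4\Lambda)\bar vT^{2/3}\le10\bar v\Lambda T^{2/3}$. □

#### Rare Undercutting

For $0<\Delta<q$, call a draw *$\Delta$-low* if the current values of $t$ and $h$ satisfy
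$$t\le T-n\qquad\text{and}\qquad h\le(q-\Delta)\,\theta_{t+n}.$$
Looking $n$ slots ahead ensures that discounting cannot spoil a good trial started by this draw. Let $C_\Delta$ be the number of $\Delta$-low draws that are cuts. At each such draw the urn also has a chance to reinforce sale probabilities slightly below $q$, and the total reinforcement is bounded.

**Theorem 3.3.** *If $4/\sqrt n\le\Delta<q$, then $\ \mathbb E[C_\Delta]\le\dfrac{11\,\Gamma\ln T}{n\Delta}$.*

*Proof.* Let $I=[q-\Delta,\,q-\Delta/2]\subset(0,1]$. Let $X$ be $\Delta/2$ plus the current weight of the tickets with labels in $I$. If the total weight is $Z$, a draw produces some $u\in I$ with probability $X/Z$, where the term $\Delta/2$ accounts for NEW. The quantity $X$ starts at $\Delta/2$ and never decreases. By Lemma 3.1, the total increase of $\ln X$ is at most
$$\ln\Big(1+\frac{2T}{\Gamma\Delta}\Big)\le\ln\Big(1+\frac n{22\Lambda}\Big)\le\ln T. \tag{4}$$

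Suppose a $\Delta$-low draw before slot $t$ produces $u\in I$. Then $p=h/u\le\theta_{t+n}\le\bar v$, so a trial starts. Given the past, the variables $\xi_s\mathbf 1\{V_s\ge p\}$ for $t\le s<t+n$ are independent. Their means are at least $q$, because $p\le\theta_s$, and their variances sum to at most $n/4$. By Kolmogorov's maximal inequality, with probability at least $3/4$ all their centered partial sums exceed $-\sqrt n$.

On this event, the score after $j$ slots exceeds $j\Delta/2-\sqrt n$. So the trial lasts $n$ slots and ends with score at least $n\Delta/2-\sqrt n\ge n\Delta/4$. It therefore increases $X$ by at least
$$\kappa=\frac{n\Delta}{4\Gamma}=\frac{n^{3/2}\Delta}{44\Lambda T}\le\frac\Delta2\le X.$$

Using $\ln(1+x)\ge x/2$ on $[0,1]$, the conditional expected increase of $\ln X$ caused by a $\Delta$-low draw is at least
$$\frac XZ\cdot\frac34\cdot\frac{\kappa}{2X}=\frac{3\kappa}{8}\cdot\frac1Z .$$
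The conditional probability that this draw is a cut is $1/Z$. Summing over the $\Delta$-low draws and using (4), we get $\frac{3\kappa}8\,\mathbb E[C_\Delta]\le\ln T$. The claim follows because $32/3\le11$. □

#### Quick Recovery

The rise of the target undoes one cut every $n$ slots, and discounting only lowers the revenue that the target must reach. We can therefore charge the time spent at a low target to the cuts counted above.

**Theorem 3.4.** $\ \mathbb E\sum_t(q-\ell_t/\theta_t)^+\le70\,\Lambda T^{2/3}\ln^2T$.

*Proof.* For $t\le T-n$, let $g_t=(q-e^{n/T}h_t/\theta_{t+n})^+$. We first show that, for $0<\Delta<q$,
$$\#\{t\le T-n:\ g_t\ge\Delta\}\le n\,C_\Delta. \tag{5}$$
Put $\theta_{T+1}=\theta_T$. For $t\le T-n+1$, let $c_t=\lfloor T\ln((q-\Delta)\theta_{t+n}/\bar v)\rfloor$. These integers are negative and non-increasing. For $t\le T-n$, a draw in state $(t,m)$ is $\Delta$-low exactly when $t-nm\le c_t$.

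Follow the integer potential
$$\Phi(t,m)=(c_t+1-t+nm-n)^+$$
until slot $T-n$ ends. Initially $\Phi(1,0)=0$. A $\Delta$-low cut raises $\Phi$ by at most $n$, and any other cut leaves it at zero. Passing from $t$ to $t+1$ never raises $\Phi$, and lowers it by at least one if it is positive. Finally, $\Phi(t,m_t)>0$ exactly when $g_t\ge\Delta$. This proves (5).

We integrate over $\Delta\in(0,q)$. For $\Delta<4/\sqrt n$ we bound the count in (5) by $T$, and for larger $\Delta$ we use Theorem 3.3. This gives
$$\mathbb E\sum_{t\le T-n}g_t\le\frac{4T}{\sqrt n}+11\,\Gamma\ln T\cdot\ln\sqrt n\le\big(4+60.5\,\Lambda\ln^2T\big)T^{2/3}. \tag{6}$$

It remains to remove the look-ahead. For $t\le T-n$, let $\rho_t=e^{-n/T}\theta_{t+n}/\theta_t\in(0,1]$. Then $\ell_t/\theta_t\ge h_t/\theta_t\ge\rho_t(q-g_t)$, so
$$(q-\ell_t/\theta_t)^+\le g_t+1-\rho_t\le g_t+\frac nT+\ln\frac{\theta_t}{\theta_{t+n}}.$$
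When we sum over $t$, each term $\ln(\theta_s/\theta_{s+1})$ is counted at most $n$ times. By (2), the last two terms thus contribute at most $n+n\ln\bar v=n\Lambda$. The final $n$ slots contribute at most $n$. Adding $n\Lambda+n\le4\Lambda T^{2/3}$ to (6) completes the proof. □

In the simple case $\eta=\alpha=1$, we have $\max\{1,q^*\pi_t\}-\ell_t\le\bar v(q-\ell_t/\theta_t)^+$. Theorems 3.2 and 3.4 then show that UrnPricing alone earns at least $\mathrm{OPT}-80\bar v\Lambda T^{2/3}\ln^2T$. We now turn to the general case.

**Theorem 3.5.** *For every distribution $F$ on $[1,\bar v]$ and all non-increasing discounting functions that agree up to a factor $\eta$, Hedged-Urn satisfies*
$$\mathrm{REV}\ \ge\ \frac{\mathrm{OPT}}{1+\ln\eta}-85\,\bar v\Lambda^2T^{2/3}\ln^2T .$$

*Proof.* Let $\lambda=1/(1+\ln\eta)$. As explained in Section 2, we may assume $\eta\le\bar v$, so $\alpha\le\lambda$. Define
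$$A_k=\mathbb E\sum_t\hat p_{t,k}\mathbf 1\{V_t\ge\hat p_{t,k}\},\qquad A^*=\max_{0\le k\le H}A_k .$$

*Step 1: the bandit layer.* The run of UrnPricing does not depend on the choices of Exp3. Condition on the valuations, the $\xi_t$, and the randomness of UrnPricing. Then Exp3 faces the fixed rewards $(1-\xi_t)\hat p_{t,k}\mathbf 1\{V_t\ge\hat p_{t,k}\}/\bar v\in[0,1]$. It has $K=H+1\le2\Lambda T^{1/3}$ arms, and $\ln K\le\Lambda\ln T$. Moreover, $\xi_t$ is independent of $(V_t,P_t,L_t)$. Fact 2.1 therefore gives
$$\mathrm{REV}\ge\alpha A_0+(1-\alpha)A^*-4\bar v\Lambda T^{2/3}\ln T .$$
Since $A^*\ge A_0$, replacing $\alpha$ by $\lambda$ cannot increase the right-hand side. As $1-\lambda=\lambda\ln\eta$, we get
$$\mathrm{REV}\ge\lambda\,(A_0+A^*\ln\eta)-4\bar v\Lambda T^{2/3}\ln T. \tag{7}$$

*Step 2: the proposals.* We have $\alpha A_0=\mathbb E\sum_tP_ty_t$. By Theorem 3.2,
$$A_0\ge\mathbb E\sum_tL_t-10\bar v\Lambda^2T^{2/3}. \tag{8}$$

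*Step 3: the markups.* Write $W_t=q^*\pi_t\le\bar v$. For $z\in[1,\eta]$, let $k(z)\in\{1,\dots,H\}$ be the arm with the largest markup $e^{(k-1)\gamma}$ not exceeding $z/q^*$. This arm does not depend on time.

Suppose that $zL_t\le W_t$. Then $z/q^*\le\pi_t/L_t\le\bar v$, so the markup is at least $e^{-\gamma}z/q^*$. The price of the arm is at most $\pi_t$, so by (2) it sells with conditional probability at least $q^*$. Its conditional expected revenue at slot $t$ is thus at least $e^{-\gamma}zL_t$. Consequently,
$$
\begin{aligned}
A^*\ln\eta\ \ge\int_1^\eta A_{k(z)}\frac{dz}z
&\ge e^{-\gamma}\,\mathbb E\sum_t\int_1^\eta L_t\mathbf 1\{zL_t\le W_t\}\,dz\\
&\ge\mathbb E\sum_t\big(\min\{\eta L_t,W_t\}-L_t\big)^+-\bar vT^{2/3}.
\end{aligned}\tag{9}
$$

*Step 4: comparison with the benchmark.* Because $L_t\ge1$,
$$L_t+\big(\min\{\eta L_t,W_t\}-L_t\big)^+\ge\max\{1,W_t\}-(W_t-\eta L_t)^+ .$$
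By (2), $\eta/\pi_t\ge1/\theta_t$ and $\pi_t\le\bar v$, so
$$(W_t-\eta L_t)^+=\pi_t\Big(q^*-\frac{\eta L_t}{\pi_t}\Big)^+\le\bar v\Big(q^*-\frac{L_t}{\theta_t}\Big)^+=\bar v\Lambda\Big(q-\frac{\ell_t}{\theta_t}\Big)^+ .$$
Adding (8) and (9) and applying Theorem 3.4, we find
$$A_0+A^*\ln\eta\ge\mathrm{OPT}-\big(70\Lambda^2\ln^2T+10\Lambda^2+1\big)\bar vT^{2/3}.$$
Substituting this into (7) proves the theorem. □

The mechanism also works with the discrete prices of Mao *et al.* [2018].

**Corollary 3.6.** *If only the prices $(1+\beta)^k\le\bar v$, for $k=0,1,\dots$, may be offered, then a mechanism earns at least $1/(1+\beta)$ times the bound of Theorem 3.5.*

*Proof.* When Hedged-Urn wants to offer $p$, offer the largest candidate price not exceeding $\max\{p,1\}$. Report a sale at price $p$ if the buyer accepts and $p\le\bar v$. The reported revenue is at most $1+\beta$ times the true revenue.

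The analysis used only four facts about the sale indicator $\mathbf 1\{V_t\ge p\}$. It is a function of $(V_t,p)$, it equals one at $p=1$, it vanishes for $p>\bar v$, and its mean is at least $q^*$ for $p\le\pi_t$. The reported indicator has all four properties, so Theorem 3.5 applies to the reported revenue. □

The guarantee of Biased-UCB is positive only if $\beta\le\sqrt2-1$. For such $\beta$, the limiting ratio in Corollary 3.6 is at least $0.707/(1+\ln\eta)$, compared with less than $0.172/\eta$.

## 4 Lower Bounds

In this section, we show that neither the ratio nor the exponent in Theorem 3.5 can be improved. The bound on the ratio is the classical equal-revenue argument, placed in the present model.

**Theorem 4.1.** *Let $1\le\eta\le\bar v$. Every mechanism, even one that knows $F$ and $\eta$, has an instance with $\mathrm{REV}\le\mathrm{OPT}/(1+\ln\eta)$.*

*Proof.* Let every original valuation equal $\eta$. Let $d_i$ be the constant function $a_i/\eta$, where the $a_i\in[1,\eta]$ are independent and $\Pr[a_i\ge z]=1/z$ on $[1,\eta]$. Then $V_t=a_t$. On average over the $a_i$, every price earns at most one per slot, whereas $\mathbb E[\mathrm{OPT}]=T(1+\ln\eta)$. Some realization therefore satisfies the claim. □

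Kleinberg and Leighton [2003] showed that an unknown $F$ alone forces a loss of order $T^{2/3}$. An unknown discounting function alone does so as well. We use the block-by-block testing method of Besbes *et al.* [2014].

**Theorem 4.2.** *Let $\bar v\ge2$ and $\eta=1$. There is a distribution $F$ such that every mechanism, even one that knows $F$, has $\mathrm{OPT}-\mathrm{REV}\ge\bar vT^{2/3}/960$ for some discounting function.*

*Proof.* Let $\phi$ be the continuous function that equals $\pi/2$ on $[0,0.5]$, $\pi/3$ on $[0.6,0.9]$, and $0$ on $[1,\infty)$, and is linear on the two remaining intervals. Its Lipschitz constant is $10\pi/3$. Define $F$ by $\Pr[v_t\ge\bar vx]=\sin^2\phi(x)$.

The function $R(x)=x\sin^2\phi(x)$ is at most $0.6$ on $[0,0.6]$ and equals $3x/4$ on $[0.6,0.9]$. Its derivative is below $-7$ on $(0.9,0.95)$, and $R\le1/4$ from $0.95$ on. Hence
$$R(0.9)-R(x)\ge\tfrac34\min\{|x-0.9|,\,0.1\}.$$
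If the current discount is $d\in[39/40,1]$, the optimal revenue of the slot is $0.675\,\bar vd$, and a price $p$ loses at least
$$\tfrac34\min\{|p-0.9\bar vd|,\ 0.1\bar vd\}. \tag{10}$$
For $p>1$ this follows by scaling. For $p\le1$ it holds because the revenue is at most $1\le\bar v/2$.

Let $N=\lceil T^{1/3}\rceil$, $\tau=\lfloor T/N\rfloor$, and $\delta=1/(40N)$. Then $T^{2/3}/4\le\tau\le N^2$. Form $N$ consecutive blocks of $\tau$ slots, and take independent fair bits $\sigma_1,\dots,\sigma_N$. In block $j$, the common discount is $1-(j-1+\sigma_j)\delta$, and leftover slots keep the last value. This function is non-increasing and lies in $[39/40,1]$.

Fix the randomness of the mechanism and all bits except $\sigma_j$. The responses before block $j$ have the same law under both values of $\sigma_j$. Inside the block, prices $p\le1$ and $p>\bar v$ give identical responses in the two cases. Any other price sells with probabilities $\sin^2a$ and $\sin^2a'$, where
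$$|a-a'|\le\frac{10\pi}3\Big(\frac{40}{39}\Big)^2\delta\le12\delta .$$
The Hellinger affinity of these two Bernoulli laws is $\cos(a-a')\ge1-72\delta^2$. By induction over slots, the laws of the responses up to the end of block $j$ have affinity at least $(1-72\delta^2)^\tau\ge0.955$. Their total variation distance is thus at most $\sqrt{1-0.955^2}<1/2$.

By (10), the losses of any one price in the two cases sum to at least $\frac23\bar v\delta$. Averaged over $\sigma_j$, each slot of the block therefore loses at least $\frac12\cdot\frac12\cdot\frac23\bar v\delta=\bar v\delta/6$. The average total loss is at least $N\tau\bar v\delta/6=\bar v\tau/240\ge\bar vT^{2/3}/960$, and some choice of the bits loses at least this much. □

## 5 Related Works

Kleinberg and Leighton [2003] established the $T^{2/3}$ rate, up to logarithmic factors, for posted pricing against the best fixed price. The discounting model is due to Mao *et al.* [2018]. Romano *et al.* [2021] studied the sale of a single item under a known discounting function. Paes Leme *et al.* [2021] and Feng and Rezaeimoghadam [2026] considered a noiseless moving valuation, and the latter obtained regret $\tilde O(\sqrt{TV}+1)$ for total variation $V$. That bound is better than ours when $F$ is a point mass and $\eta=1$. With random valuations or heterogeneous discounts, however, $V$ can be linear in $T$.

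Non-stationary bandits were studied under switching constraints by Auer *et al.* [2002] and under variation budgets by Besbes *et al.* [2014]. For Lipschitz bandits with a constant variation budget, the minimax exponent is $3/4$ [Nguyen *et al.*, 2025]. The nonparametric contextual pricing bound of Tullii *et al.* [2024] also has exponent $3/4$ for one Lipschitz covariate, which here would be time. Other recent results rely on parametric structure, such as generalized linear demand [Jiang and Zhao, 2026] or linear valuations with stochastic contexts [Xu and Wang, 2026]. Our analysis needs neither smoothness nor a parametric form.

Several ingredients of Hedged-Urn are borrowed. Describing prices by their sale probabilities is standard in auction theory [Bulow and Roberts, 1989]. The log-uniform hedge in Step 3 and the ratio $1/(1+\ln\eta)$ are known from pricing with a given valuation range [Eren and Maglaras, 2010]. Combining that hedge with Exp3.S is a routine way to reach the same ratio with an additive $\tilde O(T^{3/4})$ loss. Testing arms against an aspiration level that falls after failures appears in [Liu and Halpern, 2020]. Urns that reinforce successes go back to [Wei and Durham, 1978], a ticket that creates new labels to [Hoppe, 1984], and learners that finance their trials from earnings to [Baum, 1999]. What we add is the coupling of the urn to a rising target, together with the analysis showing that this attains the stationary exponent and the optimal ratio at once.

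## 6 Conclusion

We have shown that the optimal asymptotic competitive ratio for posted pricing with unknown time discounting valuations is $1/(1+\ln\eta)$ for $1\le\eta\le\bar v$. Hedged-Urn attains it for every valuation distribution, without knowing $\eta$, at an additive loss of $\tilde O(T^{2/3})$. With a common discounting function, the minimax regret is therefore $\tilde\Theta(T^{2/3})$, as it is without discounting. Our constants are not optimized, and the guarantee is informative only for long horizons. It remains open whether the logarithmic factors can be removed, and whether a smaller additive loss is possible for a fixed, known $\eta>1$.
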